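\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{The Price of Agreement in Coded Approximate All-Reduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Munim and Ramamoorthy showed that $N$ workers on a ring can approximate the sum of their gradients while each sends about one real number per coordinate, compared with $2(N-1)/N$ for Ring All-Reduce. Their constructions leave the workers with $N$ different approximations, so the model replicas no longer coincide. We ask how much of the saving survives when every input must yield at most $k$ distinct outputs. We consider deterministic protocols with a fixed schedule and Lipschitz encoders and decoders, and we count real numbers per worker and coordinate as the gradient length grows.

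For linear protocols the optimal rate is exactly $\max\{1,2(N-k)/N\}$, which tends to $2$ for fixed $k$ as $N\to\infty$. Nonlinear protocols do much better. In the same limit, the optimal rate is $1+1/k$ on a fully connected network and $1+1/\lceil k/2\rceil$ on the directed ring. Thus a second output removes half of the excess over rate one on a fully connected network, and asymptotically none of it on the ring. Our constructions attain any positive error. The matching lower bounds hold for arbitrarily large Lipschitz constants, and even when the error is one eighth of the bound on the gradient norms.
\end{abstract}

\section{Introduction}

In data-parallel training, workers $W_0,\dots,W_{N-1}$ each keep a replica of a parameter vector in $\R^d$. In every iteration $W_i$ computes a gradient $g_i$ from its share of the data, and an All-Reduce operation delivers $S=g_0+\dots+g_{N-1}$ to all workers. This operation provides two guarantees. The result is \emph{accurate}, and the workers \emph{agree} on it. Agreement is what keeps the replicas identical without further synchronization.

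\noindent{\bf Background and Motivation:} Ring All-Reduce \cite{PY} sends $2(N-1)d/N$ real numbers per worker. The CERAR protocol of Munim and Ramamoorthy \cite{MR} splits each gradient into $c$ chunks, sends only $(1+(N-2)/c)d$ numbers per worker, and has arbitrarily small error. They also prove that linear protocols with small error need at least $d$ numbers per worker, and that CERAR cannot be exact when $c>N$.

CERAR gives up very little accuracy, but it also gives up agreement. Write $g_j$ as a matrix $\mathbf G_j$ with $c$ columns. By \cite[Proposition~1]{MR}, the explicit constructions leave $W_i$ with
\[
\sum_{j<i}\mathbf G_j\mathbf D^{-1}+\sum_{j\ge i}\mathbf G_j ,
\]
where $\mathbf D\ne I_c$ is close to the identity. For generic gradients these $N$ outputs are all different. It is natural to ask whether a better protocol could keep the saving and produce one common output, or at least only a few.

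\noindent{\bf Problem Formulation:} Let $N\ge2$, and scale the gradients to lie in the closed Euclidean unit ball $\B\subset\R^d$. A \emph{protocol} is a list of $n$ transmissions whose order, senders and receivers are fixed in advance. Each transmission is one real number, computed deterministically from the sender's gradient and the numbers it has already received. At the end, $W_i$ computes an output $\hat g_i\in\R^d$ from $g_i$ and the numbers it has received.

We require these local functions to be Lipschitz on bounded sets, with no restriction on the constants. This allows linear maps, polynomials, maxima and clipping. Some regularity is necessary, since otherwise a whole vector could be packed into the digits of one number. A protocol is \emph{linear} if all its local functions are linear. On the \emph{ring}, $W_i$ may send only to $W_{i+1}$ (indices modulo $N$). On the \emph{fully connected network}, any worker may send to any other.

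An \emph{$(\epsilon,k)$-protocol} satisfies, for every input in $\B^N$,
\begin{equation}
\max_i\norm{\hat g_i-S}_2\le\epsilon
\qquad\text{and}\qquad
\bigl|\{\hat g_0,\dots,\hat g_{N-1}\}\bigr|\le k .
\end{equation}
Which workers agree may depend on the input. The \emph{rate} is $n/(Nd)$, the average load per worker and coordinate. For CERAR this is the normalized rate of \cite{MR}. A number $R$ is \emph{achievable} if, for every $\epsilon>0$ and all sufficiently large $d$, some $(\epsilon,k)$-protocol has rate at most $R$. The \emph{optimal rate} is the infimum of the achievable numbers. On the two networks we denote it by $\calR_{\rm ring}(N,k)$ and $\calR_{\rm full}(N,k)$.

\noindent{\bf Related Work:} The closest work is \cite{MR}, which treats linear ring protocols with $k=N$. For exact All-Reduce, Patarasuk and Yuan \cite{PY} prove bandwidth optimality among algorithms that exchange partial reductions, and Yang \cite{Yang} characterizes optimal merge-and-copy schedules on broad classes of networks. Zhou and Sun \cite{ZS} allow arbitrary coding over a finite field. They give a cut-set converse, which leaves a gap of nearly two on rings and complete networks. In these exact problems agreement is automatic. Approximation also saves nearly a factor of two in coded matrix multiplication \cite{Jeong}, at a cost in precision \cite{WJJ}.

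The requirement of at most $k$ outputs comes from $k$-set agreement \cite{Chaudhuri}, and the practice of counting real-valued messages from Abelson \cite{Abelson}. Applying a common rounding rule to nearby estimates does not solve our problem: every deterministic rounding scheme on $\R^d$ takes at least $d+1$ values on some ball of any given radius \cite{Rounding}. A shared random shift gives agreement with high probability \cite{SZ}, and discrete hints give consistent rounding \cite{Dunkelman}. Those two methods lie outside our deterministic Lipschitz model.

Our constructions borrow four classical ideas: superposition of signals at two amplitudes \cite{Cover}, the staggered intervals in Kolmogorov's representation theorem \cite{Kolmogorov}, coding for defects known only to the encoder \cite{KT}, and syndrome decoding with side information \cite{Wyner}. The lower bounds use R\'enyi's information dimension \cite{Renyi}, which Wu and Verd\'u \cite{WV} applied to compression with Lipschitz decoders.

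\noindent{\bf Main Contributions:} In the model above we prove the following (see Table~\ref{tab:rates}). (i) Linear protocols have optimal rate $\max\{1,2(N-k)/N\}$ on both networks. Hence they need at least $N/2$ distinct outputs to reach rate one. (ii) We determine $\calR_{\rm full}(N,k)$ to within $2/N$. It tends to $1+1/k$ for fixed $k$. For $k=1$ it equals $2(N-1)/N$, so none of CERAR's saving survives full agreement, even with nonlinear coding. (iii) We show that $\calR_{\rm ring}(N,k)$ tends to $1+1/\lceil k/2\rceil$ for fixed $k$. To beat linear protocols on the ring, the groups of agreeing workers must depend on the input.

\begin{table}[t]
\centering
\caption{Limits of the optimal rates as $N\to\infty$ with at most $k$ distinct outputs.}
\label{tab:rates}
\begin{tabular}{lcccccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$ & any fixed $k$\\
\midrule
Linear, either network & $2$ & $2$ & $2$ & $2$ & $2$ & $2$\\
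Lipschitz, ring & $2$ & $2$ & $3/2$ & $3/2$ & $4/3$ & $1+1/\lceil k/2\rceil$\\
Lipschitz, fully connected & $2$ & $3/2$ & $4/3$ & $5/4$ & $6/5$ & $1+1/k$\\
\bottomrule
\end{tabular}
\end{table}

\section{All-Reduce Protocols with Few Distinct Outputs}

\subsection{A Linear Construction}

We first send one coordinate of the sum at full amplitude while the next coordinate is accumulated on top of it at a small amplitude.

\begin{prop}\label{prop:linear}
For every $\epsilon>0$ and $k\ge1$ there is a linear $(\epsilon,k)$-protocol on the ring with $n=\max\{N,2(N-k)\}(d+1)$.
\end{prop}

\begin{proof}
Let $\delta=\epsilon/N$. Number the coordinates $1,\dots,d$, and put $S[0]=0$ and $g_i[d+1]=0$. At the start of lap $\ell=0,\dots,d$, worker $W_0$ knows $S[\ell]$. For $i=0,\dots,N-1$ in turn, $W_i$ sends
\[
a_i=S[\ell]+\delta\sum_{j\le i}g_j[\ell+1]
\]
to its successor. Then $W_0$ computes $S[\ell+1]=(a_{N-1}-S[\ell])/\delta$.

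Divide $0,\dots,N-1$ into intervals. For $\ell\ge1$, every worker in the interval that starts at $f$ uses $a_f$ as coordinate $\ell$ of its output. The error is at most $N\delta=\epsilon$. The first two workers of the interval already know $a_f$, and each later one receives it in one extra transmission. If $k\le N/2$, take $k$ intervals of length at least two, so that a lap costs $N+(N-2k)$. Otherwise take $\lceil N/2\rceil\le k$ intervals of length at most two, so that a lap costs $N$.
\end{proof}

\subsection{Staggered Staircases}

A continuous rounding function removes a small perturbation only where the function is flat. We use several such functions, indexed by \emph{colors}, whose steep parts are disjoint.

\begin{lemma}\label{lem:stairs}
Let $m\ge1$, $\theta>0$ and $r=\theta/(6m)$. There are Lipschitz functions $Q_\alpha:\R\to\R$ and $\lambda_\alpha:\R\to[0,1]$, for $\alpha=0,\dots,m-1$, such that for every $x$:
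\begin{itemize}
\item[(a)] $|Q_\alpha(x)-x|\le\theta/2$ and $\sum_\alpha\lambda_\alpha(x)\le1$;
\item[(b)] if $\lambda_\alpha(x)<1$, then $Q_\alpha$ is constant on $[x-r,x+r]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma_\alpha=\theta(\mathbb Z+\alpha/m)$. If $\operatorname{dist}(x,\Gamma_\alpha)\ge r$, let $Q_\alpha(x)$ be the midpoint of the two consecutive points of $\Gamma_\alpha$ that surround $x$. Interpolate linearly elsewhere. Let $\lambda_\alpha$ be $1$ within distance $2r$ of $\Gamma_\alpha$, be $0$ at distance $3r$ or more, and be linear in between. The sets $\Gamma_\alpha$ are at mutual distance at least $6r$, so at most one $\lambda_\alpha(x)$ is nonzero. This gives (a). If $\lambda_\alpha(x)<1$, then $\operatorname{dist}(x,\Gamma_\alpha)>2r$, which gives (b).
\end{proof}

We apply $Q_\alpha$ to vectors coordinate by coordinate.

\subsection{A Construction for the Fully Connected Network}
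\label{sec:full}

{\bf Initialization:} Let $k\le N$ and $s=\lceil N/k\rceil$. Apply Lemma~\ref{lem:stairs} with $m=k$ and $\theta=\epsilon/\sqrt d$, and put $\delta=r/2$. Give $W_j$ the color $\alpha(j)=j\bmod k$ and place it in team $\lfloor j/k\rfloor$. There are $s$ teams, and the members of a team have different colors. Each team has a captain.

After padding with zeros, index the coordinates by pairs $(p,j)$ with $1\le p\le P=\lceil d/N\rceil$ and $0\le j<N$. Put $S[0,j]=0$ and $g_i[P+1,j]=0$.

At the start of phase $p=0,\dots,P$, each $W_i$ knows $S[p,i]$. For every team $T$ and every $j\in T$, it forms
\begin{equation}\label{eq:offset}
b_{i,T}=S[p,i]-\delta\sum_{l\in T}\lambda_{\alpha(l)}(S[p,i])\,g_i[p+1,l],
\qquad
y_{i,j}=b_{i,T}+\delta\, g_i[p+1,j].
\end{equation}
It sends $y_{i,j}$ to $W_j$ and $b_{i,T}$ to the captain of $T$, omitting transmissions to itself. The captain sends $B_T=\sum_i b_{i,T}$ to its teammates. Each $W_j$ with $j\in T$ then obtains the value it needs for the next phase,
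\[
S[p+1,j]=\frac1\delta\Bigl(\sum_i y_{i,j}-B_T\Bigr).
\]
For $p\ge1$, it uses $Q_{\alpha(j)}(y_{i,j})$ as coordinate $(p,i)$ of its output.

\begin{prop}\label{prop:full}
In this protocol $\hat g_j=Q_{\alpha(j)}(S)$ for every $j$. It is an $(\epsilon,k)$-protocol with $n=(\lceil d/N\rceil+1)(N^2+s(N-2))$.
\end{prop}

\begin{proof}
Write $x=S[p,i]$. If $\lambda_{\alpha(j)}(x)=1$, the other weights in \eqref{eq:offset} vanish, and $y_{i,j}=x$. Otherwise $Q_{\alpha(j)}$ is constant on $[x-r,x+r]$, while $|y_{i,j}-x|\le2\delta=r$. In both cases $Q_{\alpha(j)}(y_{i,j})=Q_{\alpha(j)}(x)$. Hence there are at most $k$ outputs, each within $\theta\sqrt d/2\le\epsilon$ of $S$. A phase uses $N(N-1)+s(N-1)+(N-s)=N^2+s(N-2)$ transmissions.
\end{proof}

\subsection{Illustrative Example with $N=8$, $k=2$}

There are four teams of two. A sender has a finished coordinate $x$ that both members of a team need, and a new summand for each member, say $a$ for color $0$ and $a'$ for color $1$. Sending these separately takes four transmissions. Rule \eqref{eq:offset} takes three:
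\[
\begin{array}{c|ccc}
(\lambda_0(x),\lambda_1(x)) & \text{to color }0 & \text{to color }1 & \text{to the captain}\\ \hline
(0,0) & x+\delta a & x+\delta a' & x\\
(1,0) & x & x+\delta(a'-a) & x-\delta a\\
(0,1) & x+\delta(a-a') & x & x-\delta a'
\end{array}
\]
Other weights interpolate between these rows. A member whose staircase is steep near $x$ receives $x$ unperturbed. In every row the summands are recovered by subtracting the last column, so the receivers need not know which row a sender used. The rate tends to $11/8$. Ring All-Reduce has rate $7/4$, and Theorem~\ref{thm:linear} shows that linear protocols with two outputs need rate $3/2$.

\subsection{A Construction for the Ring}
\label{sec:ring}

On the ring we compute approximate sums first and reconcile them afterwards. Among $m$ staircases, some staircase is steep at only about $d/m$ coordinates. Neighbors that use this staircase can therefore agree by passing a syndrome of about that length. The difficulty is that the right staircase depends on the input and cannot be selected continuously. We let the boundaries between colors slide along the ring as the input varies, at a cost of one extra output per boundary.

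{\bf Initialization:} Let $m=\lceil k/2\rceil$ and $q=\lfloor d/m\rfloor+1$. Apply Lemma~\ref{lem:stairs} with $\theta=\epsilon/\sqrt d$, and put $\eta=r/3$. Let $\mathbf H$ be a $q\times d$ Vandermonde matrix with distinct nodes, so that any $q$ or fewer columns are independent. Use Proposition~\ref{prop:linear}, with $N$ outputs allowed, to give each $W_i$ a vector $z_i$ with $\norm{z_i-S}_\infty\le\eta/2$. This takes $N(d+1)$ transmissions. CERAR could also be used for this step.

Worker $W_0$ computes the $m$ numbers $w_\alpha=\sum_{\ell}\lambda_\alpha(z_0[\ell])$, and they are relayed to everyone. Consider the lines
\[
f_\alpha(x)=w_\alpha+\frac{\alpha x}{mN},\qquad 0\le x\le N,
\]
and let $E_\alpha=\{x\in[0,N]: f_\alpha(x)=\min_\beta f_\beta(x)\}$. The slopes are distinct, so the $E_\alpha$ are intervals, possibly empty, with disjoint interiors and union $[0,N]$. Since $\sum_\alpha w_\alpha\le d$,
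\begin{equation}\label{eq:active}
E_\alpha\neq\emptyset\quad\Longrightarrow\quad w_\alpha\le\min_\beta w_\beta+1\le d/m+1 .
\end{equation}
Define
\[
\mu_{i,\alpha}=\operatorname{length}(E_\alpha\cap[i,i+1]),\qquad
\nu_{i,\alpha}=\min\{\mu_{i-1,\alpha},\mu_{i,\alpha}\}\quad(i\ge1).
\]
The crossing points of the lines are linear in $w$. Hence $\mu_{i,\alpha}$ and $\nu_{i,\alpha}$ are continuous piecewise linear functions of $w$. The outputs are specified by
\begin{equation}\label{eq:recursion}
v_{0,\alpha}=Q_\alpha(z_0),\qquad
v_{i,\alpha}=\nu_{i,\alpha}v_{i-1,\alpha}+(1-\nu_{i,\alpha})Q_\alpha(z_i),\qquad
\hat g_i=\sum_\alpha\mu_{i,\alpha}v_{i,\alpha}.
\end{equation}
To implement \eqref{eq:recursion}, for $i=1,\dots,N-1$ in turn, $W_{i-1}$ sends to $W_i$ the vector
\begin{equation}\label{eq:syndrome}
\sum_\alpha\nu_{i,\alpha}\mathbf Hv_{i-1,\alpha}\in\R^q .
\end{equation}

\begin{prop}\label{prop:ring}
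This defines an $(\epsilon,k)$-protocol on the ring with $n=N(d+1)+(N-1)(q+m)$.
\end{prop}

\begin{proof}
\emph{Accuracy.} Each output is a convex combination of vectors $Q_\alpha(z_j)$. Thus $\norm{\hat g_i-S}_\infty\le\theta/2+\eta/2\le\theta$, and the Euclidean error is at most $\epsilon$.

\emph{Agreement.} The workers $W_i$ with $[i,i+1]\subseteq E_\alpha$ are consecutive and output $v_{i,\alpha}$. All but the first of them have $\nu_{i,\alpha}=1$, so they agree. For every remaining worker, $(i,i+1)$ contains one of the at most $m-1$ breakpoints of $\min_\alpha f_\alpha$. There are thus at most $2m-1\le k$ outputs.

\emph{Encoding.} We show by induction that $W_i$ can compute $\mathbf Hv_{i,\alpha}$ for all $\alpha$. This is clear for $i=0$. If $\nu_{i,\alpha}>0$, then $i$ is an interior point of $E_\alpha$, so at most one $\nu_{i,\alpha}$ is nonzero. Let $C$ bound the absolute entries of all $\mathbf Hv_{j,\alpha}$ over all inputs. Clipping the entries of \eqref{eq:syndrome} to $[-C\nu_{i,\alpha},C\nu_{i,\alpha}]$ returns exactly the summand with index $\alpha$. Adding $(1-\nu_{i,\alpha})\mathbf HQ_\alpha(z_i)$ gives $\mathbf Hv_{i,\alpha}$. These operations are Lipschitz on bounded sets.

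\emph{Decoding.} Fix $i$ and $\alpha$. Consider two executions in which $E_\alpha\ne\emptyset$, and mark the second with primes. We claim that, for a constant $C'$ independent of the executions,
\begin{equation}\label{eq:decoder}
\norm{v_{i,\alpha}-v'_{i,\alpha}}_\infty\le C'\bigl(\norm{z_i-z_i'}_\infty+\norm{\mathbf Hv_{i,\alpha}-\mathbf Hv'_{i,\alpha}}_\infty\bigr).
\end{equation}
If $\norm{z_i-z'_i}_\infty>\eta$, this follows from boundedness. Otherwise all $z_j$ and all $z_j'$ are within $3\eta=r$ of $z_0$ in every coordinate. By Lemma~\ref{lem:stairs}(b), $v_{i,\alpha}[\ell]=v'_{i,\alpha}[\ell]$ whenever $\lambda_\alpha(z_0[\ell])<1$. By \eqref{eq:active}, at most $q$ coordinates remain. The corresponding columns of $\mathbf H$ are independent, and there are finitely many sets of columns, so \eqref{eq:decoder} follows.

On these executions, $v_{i,\alpha}$ is therefore a well-defined Lipschitz function of $(z_i,\mathbf Hv_{i,\alpha})$. A real Lipschitz function on a subset of Euclidean space has a Lipschitz extension to the whole space \cite{McShane}. Worker $W_i$ uses such an extension, in each coordinate, to evaluate $\hat g_i$ in \eqref{eq:recursion}. When $E_\alpha=\emptyset$, the value of the extension is multiplied by $\mu_{i,\alpha}=0$.
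\end{proof}

\section{Trade-off between Rate and Agreement}

We now state the matching lower bounds. They are proved in the Appendix, for every $(1/8,k)$-protocol as $d\to\infty$. The upper bounds are Propositions~\ref{prop:linear}--\ref{prop:ring}.

\begin{theorem}[Linear protocols]\label{thm:linear}
For $1\le k\le N$, the optimal rate of linear protocols is $\max\{1,2(N-k)/N\}$, both on the ring and on the fully connected network.
\end{theorem}

\begin{theorem}[Fully connected network]\label{thm:full}
Let $1\le k<N$ and $s=\lceil N/k\rceil$. Then
\[
1+\frac{s-2}{N}\le\calR_{\rm full}(N,k)\le1+\frac{s(N-2)}{N^2}.
\]
The bounds differ by less than $2/N$. In particular, $\calR_{\rm full}(N,1)=2(N-1)/N$, and $\calR_{\rm full}(N,k)\to1+1/k$ for fixed $k$ as $N\to\infty$.
\end{theorem}

\begin{theorem}[Ring]\label{thm:ring}
For all $N$ and $k$, we have $\calR_{\rm ring}(N,k)\le1+1/\lceil k/2\rceil$. Conversely:
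\begin{itemize}
\item[(i)] If $k\ge3$ and $N\ge2k+2$, then
$\displaystyle\calR_{\rm ring}(N,k)\ge1+\frac1{\lceil k/2\rceil}\Bigl(1-\frac{2k+1}N\Bigr)$.
\item[(ii)] If $k\le2$, then $\calR_{\rm ring}(N,k)\ge2-5/\sqrt N$.
\item[(iii)] Suppose that the workers must be divided, independently of the input, into at most $k$ groups whose members always agree. Then the optimal rate on the ring is $\max\{1,2(N-k)/N\}$.
\end{itemize}
In particular, $\calR_{\rm ring}(N,k)\to1+1/\lceil k/2\rceil$ for fixed $k$ as $N\to\infty$.
\end{theorem}

\begin{remark}
For linear protocols, uniformly random gradients suffice to prove the lower bound. A nonlinear output, however, may be locally constant on most inputs, and a worker may leave its group exactly where its output varies. We therefore construct the input distribution from the protocol. A fixed-point argument selects inputs on which the outputs \emph{shared by many workers} have dimension about $d$, while the transcript has nearly full dimension. Entropy inequalities then give the bounds. On the ring, the factor $\lceil k/2\rceil$ arises because $k+1$ workers contain at most that many disjoint agreeing pairs.
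\end{remark}

\begin{remark}
As in \cite{MR}, the rate counts real numbers. Our constructions divide by a small $\delta$, and the ring decoder inverts a linear map on sparse vectors. Their Lipschitz constants depend on $N$, $k$, $d$ and $\epsilon$. We make no claim about savings in bits, latency or floating-point performance.
\end{remark}

\section{Conclusions and Future Work}

For deterministic Lipschitz protocols with a fixed schedule, the factor of two saved by coded approximate All-Reduce depends on letting the workers disagree. With one common output, Ring All-Reduce has the optimal rate even at error $1/8$. A number of outputs independent of $N$ brings the rate close to one, but only through nonlinear coding. It remains open to find the exact nonlinear rates for finite $N$ and general $k$, and to determine how small the Lipschitz constants can be near the optimal rates.

\section{Appendix}

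Throughout the Appendix, protocols have error at most $1/8$ and norms are Euclidean.

\subsection{Two Consequences of Accuracy}

\begin{lemma}\label{lem:cut}
Every worker receives at least $d$ numbers. Hence the rate is at least one.
\end{lemma}

\begin{proof}
Fix $j\ne i$, let $g_j=x$, and set all other gradients to zero. For $\norm u\le7/8$, the map $x\mapsto u+x-\hat g_i(x)$ sends $\B$ continuously into itself. By Brouwer's theorem, $\hat g_i(x)=u$ for some $x$. So the outputs of $W_i$ cover a ball. They are a Lipschitz function of the numbers that $W_i$ receives, and a Lipschitz image in $\R^d$ of a subset of $\R^a$ has measure zero if $a<d$.
\end{proof}

\begin{lemma}\label{lem:splice}
Let $A$ be a proper subset of the workers. If inputs $g$ and $g'$ give the same value to every transmission between $A$ and its complement, in either direction, then $\norm{\sum_{i\in A}(g_i-g_i')}\le1/4$.
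\end{lemma}

\begin{proof}
This is the usual cut-and-paste argument. Use $g'$ on $A$ and $g$ elsewhere. By induction over the transmissions, workers in $A$ behave as on $g'$, and the others behave as on $g$. A worker outside $A$ thus has an output within $1/8$ of both the sum for $g$ and the sum for the mixed input.
\end{proof}

\subsection{Information Dimension}

Each argument below involves finitely many bounded random vectors. For a tuple $X$ of their coordinates, put
\[
\h(X)=\lim_{M}\frac{H(\lfloor MX\rfloor)}{\log M},
\]
where $H$ is Shannon entropy and the floor is taken coordinatewise. The ratios are bounded, so we may fix one sequence $M\to\infty$ along which all these limits exist. Define the conditional quantity $\h(X\mid Y)$ and the mutual informations $\I(X;Y)$ and $\I(X;Y\mid Z)$ from $\h$ in the usual way. We use three properties.
\begin{itemize}
\item The chain rule and the Shannon inequalities hold for $\h$, since they hold for every $M$.
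\item If $X\in\R^a$, then $\h(X)\le a$, since $\lfloor MX\rfloor$ takes $O(M^a)$ values. Equality holds if $X$ has a bounded density, since each value then has probability $O(M^{-a})$.
\item If $X'$ is almost surely a Lipschitz function of $X$, then $\h(X'\mid X)=0$. Indeed, $\lfloor MX\rfloor$ leaves only $O(1)$ possibilities for $\lfloor MX'\rfloor$.
\end{itemize}

\subsection{An Input Distribution Adapted to the Protocol}

For $x=(x_0,\dots,x_{t-1})$, let $\sigma_j(x)=x_0+\dots+x_j$. The linear map $\sigma=(\sigma_0,\dots,\sigma_{t-1})$ is invertible.

\begin{lemma}\label{lem:hard}
Let $t\ge2$. Let $Y:\B^t\to\R^a$ and $Z_0,\dots,Z_{t-1}:\B^t\to\R^d$ be continuous, and suppose that:
\begin{itemize}
\item[(a)] $Y(x)=Y(x')$ implies $\norm{\sigma_j(x)-\sigma_j(x')}\le1/4$ for all $j\le t-2$;
\item[(b)] $\norm{Z_j(x)-\sigma_{t-1}(x)}\le1/8$ for all $j$ and $x$;
\item[(c)] for every $x$, some $s$ of the vectors $Z_j(x)$ coincide.
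\end{itemize}
Then there are a random $x\in\B^t$ and a fixed nonempty family $\calA$ of disjoint subsets of $\{0,\dots,t-1\}$, each of size at least $s$, with the following properties. For each $A\in\calA$, the vectors $Z_j(x)$ with $j\in A$ almost surely have a common value $V_A$. Moreover, $V=(V_A)_{A\in\calA}$ satisfies
\[
\h(V)\ge d-t,\qquad \h(Y(x),V)\ge td-t .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: estimating the partial sums from $Y$.} By (a) and compactness, there is $\gamma>0$ such that $\norm{Y(x)-Y(x')}<\gamma$ implies $\norm{\sigma_j(x)-\sigma_j(x')}\le3/8$ for all $j\le t-2$. Choose finitely many points $x^{(l)}$ whose images form a $\gamma/2$-net of $Y(\B^t)$. For $y\in Y(\B^t)$, let $\Phi_j(y)$ be the average of the vectors $\sigma_j(x^{(l)})$ with weights $\max\{0,\gamma-\norm{y-Y(x^{(l)})}\}$. The total weight is at least $\gamma/2$. Hence $\Phi_j$ is Lipschitz, and
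\begin{equation}\label{eq:phi}
\norm{\Phi_j(Y(x))-\sigma_j(x)}\le3/8\qquad(j\le t-2).
\end{equation}

\emph{Step 2: estimating the total from shared outputs.} Let $C_j$ be the set of $x$ at which $Z_j(x)$ occurs at least $s$ times among $Z_0(x),\dots,Z_{t-1}(x)$. It is a finite union of closed sets, so it is closed. Let $\Delta(x)$ be the set of probability vectors $\pi\in\R^t$ supported on $\{j:x\in C_j\}$. This set is convex, and it is nonempty by (c). Since the $C_j$ are closed,
\[
\mathcal K=\{(x,\pi):x\in\B^t,\ \pi\in\Delta(x)\}
\]
is compact. Define a continuous map $\Lambda:\mathcal K\to\R^{td}$ by
\[
\Lambda(x,\pi)=\Bigl(\Phi_0(Y(x)),\dots,\Phi_{t-2}(Y(x)),\ \sum_j\pi_jZ_j(x)\Bigr).
\]
We claim that its image contains every $u\in(\frac18\B)^t$. Consider the set-valued map
\[
F(x)=\bigl\{\sigma^{-1}\bigl(u+\sigma(x)-\Lambda(x,\pi)\bigr):\pi\in\Delta(x)\bigr\}.
\]
By \eqref{eq:phi} and (b), each of the $t$ blocks of $u+\sigma(x)-\Lambda(x,\pi)$ has norm at most $1/2$. The map $\sigma^{-1}$ takes consecutive differences, so $F(x)\subseteq\B^t$. The values of $F$ are nonempty and convex, because $\Lambda$ is affine in $\pi$. Its graph is a continuous image of $\mathcal K$, hence closed. Kakutani's theorem \cite{Kakutani} states that such a map on a compact convex subset of Euclidean space has a point $x\in F(x)$. At that point $\Lambda(x,\pi)=u$ for some $\pi\in\Delta(x)$, which proves the claim.

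\emph{Step 3: the distribution.} Draw $u$ uniformly from $(\frac18\B)^t$. Let $(x,\pi)$ be the lexicographically least point of the compact set $\Lambda^{-1}(u)$; this is a Borel function of $u$. The equalities among the $Z_j(x)$ partition $\{0,\dots,t-1\}$. Condition on a partition that has positive probability, and let $\calA$ consist of its blocks of size at least $s$.

After conditioning, $u$ and its last block $u_{t-1}$ still have bounded densities. Thus $\h(u)=td$ and $\h(u_{t-1})=d$. The vector $\pi$ is supported on the union of the sets in $\calA$. Hence $u_{t-1}$ is a Lipschitz function of $(V,\pi)$, and $u$ is a Lipschitz function of $(Y(x),V,\pi)$. Both inequalities now follow from $\h(\pi)\le t$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:linear} and \ref{thm:full}}

The gradients supplied by Lemma~\ref{lem:hard} may be dependent, so we need an inequality that holds for every input distribution.

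\begin{lemma}\label{lem:count}
Run a protocol on a random input in $\B^N$, and let $\Pi$ be the list of all transmitted numbers. Let $\calA$ be a family of disjoint nonempty sets of workers, such that the workers in each $A\in\calA$ almost surely have a common output $V_A$. With $V=(V_A)_{A\in\calA}$,
\[
n\ge2\h(\Pi,V)-Nd+\sum_{A\in\calA}(|A|-2)\,\h(V_A).
\]
\end{lemma}

\begin{proof}
Put $O_j=V_A$ if $j\in A\in\calA$, and $O_j=0$ if $j$ is in no such set. Consider a transmission $y$ from $W_i$ to $W_j$. Let $P$ list all earlier transmissions, and let $P_j$ list those among them received by $W_j$. Then
\begin{align*}
1\ge\h(y\mid g_j,P_j)
&=\I(y;O_j\mid g_j,P_j)+\h(y\mid g_j,P_j,O_j)\\
&\ge\I(y;O_j\mid g_j,P_j)+\h(y\mid g_j,P,V)\\
&\ge\I(y;O_j\mid g_j,P_j)+\sum_{l=0}^{N-1}\h(y\mid g_l,P,V)-(N-2)\,\h(y\mid P,V).
\end{align*}
In the last line, the term $l=i$ is zero, and each of the $N-2$ terms with $l\ne i,j$ is at most $\h(y\mid P,V)$.

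Sum over all transmissions and apply the chain rule. Since $O_j$ is a Lipschitz function of $g_j$ and the numbers received by $W_j$, we get
\begin{equation}\label{eq:summed}
n\ge\sum_j\bigl[\h(O_j\mid g_j)+\h(\Pi\mid g_j,V)\bigr]-(N-2)\,\h(\Pi\mid V).
\end{equation}
The bracket equals $\h(O_j)+\h(\Pi\mid V)-\I(g_j;O_j)-\I(g_j;\Pi\mid V)$. Also
\[
\I(g_j;O_j)+\I(g_j;\Pi\mid V)\le\I(g_j;V,\Pi)\le\h(g_j)\le d .
\]
Thus \eqref{eq:summed} gives $n\ge2\h(\Pi\mid V)+\sum_A|A|\,\h(V_A)-Nd$. Finally, $\h(\Pi\mid V)\ge\h(\Pi,V)-\sum_A\h(V_A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Finitely many distinct linear maps take distinct values at a generic input. So a linear $(1/8,k)$-protocol has at most $k$ distinct maps $g\mapsto\hat g_j$. Let $\calA$ be the resulting partition of the workers, and draw $g$ uniformly from $\B^N$.

Each output map is surjective, since its restriction to one gradient is within $1/8$ of the identity in operator norm. Hence $V_A$ has a bounded density and $\h(V_A)=d$. The map $g\mapsto\Pi$ is injective. Otherwise its kernel would contain an input with some $\norm{g_i}=1$, contradicting Lemma~\ref{lem:splice} with $A=\{i\}$ and $g'=0$. Hence $\h(\Pi,V)=Nd$. Lemma~\ref{lem:count} gives
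\[
n\ge Nd+(N-2|\calA|)d\ge2(N-k)d .
\]
Lemma~\ref{lem:cut} and Proposition~\ref{prop:linear} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Apply Lemma~\ref{lem:hard} with $t=N$, $x=g$, $Y=\Pi$ and $Z_j=\hat g_j$. Condition (a) follows from Lemma~\ref{lem:splice}, and (b) is the accuracy requirement. Condition (c) holds with $s=\lceil N/k\rceil\ge2$ by the pigeonhole principle. Since $\sum_A\h(V_A)\ge\h(V)\ge d-N$, Lemma~\ref{lem:count} gives
\[
n\ge2(Nd-N)-Nd+(s-2)(d-N)=(N+s-2)d-sN .
\]
Divide by $Nd$ and let $d\to\infty$. The upper bound is Proposition~\ref{prop:full}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ring}}

Fix a ring protocol. Suppose that $W_i$ receives $d+e_i$ numbers, and call $e_i$ its \emph{excess}. By Lemma~\ref{lem:cut}, $e_i\ge0$. Also $\sum_ie_i=n-Nd$.

\begin{lemma}\label{lem:arcs}
Choose $t\ge2$ workers, no two adjacent on the ring, and label them $0,\dots,t-1$ in cyclic order. Suppose that some $s$ of them agree on each input. Then there is a nonempty family $\calA$ of disjoint sets of labels, each of size at least $s$, with the following property.

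Let $J_1,\dots,J_\tau$ be any partition of the labels into $\tau\ge2$ cyclic intervals, and let $\beta\ge1$ be an integer. Suppose that every $A\in\calA$ meets at least $\beta+1$ intervals, and that $\beta=1$ or $|\calA|=1$. Then the excesses of the first workers of the $\tau$ intervals sum to at least $\beta(d-t)-t$.
\end{lemma}

\begin{proof}
Cut the ring into $t$ arcs, with arc $j$ starting at the worker labeled $j$. Each arc has at least two workers. Give the gradient $x_j\in\B$ to the last worker of arc $j$, and give zero to all other workers. Let $Y_j$ list the numbers entering arc $j$, and let $Z_j$ be the output of its first worker. Then $Z_j$ is a Lipschitz function of $Y_j$. Likewise, $Y_{j+1}$ is a Lipschitz function of $(Y_j,x_j)$, with labels taken modulo $t$.

Put $Y=(Y_0,\dots,Y_{t-1})$. Lemma~\ref{lem:splice}, applied to the union of arcs $0,\dots,j$, verifies condition (a) of Lemma~\ref{lem:hard}. Conditions (b) and (c) hold by assumption. Take $x$, $\calA$ and $V$ from that lemma. Since $V$ is a Lipschitz function of $Y$, we have $\h(Y)\ge td-t$.

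Let $U_l=(Y_j)_{j\in J_l}$, and let $e^{(l)}$ be the excess of the first worker of $J_l$. The tuple $U_l$ is a Lipschitz function of its first component and $|J_l|-1$ gradients. Hence $\h(U_l)\le|J_l|d+e^{(l)}$, and
\begin{equation}\label{eq:ringchain}
td-t\le\h(Y)\le td+\sum_{l}e^{(l)}-\sum_{l\ge2}\I(U_l;U_1,\dots,U_{l-1}).
\end{equation}
Let $V^{(l)}$ list the $V_A$ for which $A$ meets both $J_l$ and $J_1\cup\dots\cup J_{l-1}$. Almost surely, $V^{(l)}$ is a Lipschitz function of $U_l$, and also of $(U_1,\dots,U_{l-1})$. So the $l$-th mutual information in \eqref{eq:ringchain} is at least $\h(V^{(l)})$.

Every $V_A$ occurs in at least $\beta$ of these lists. Therefore $\sum_l\h(V^{(l)})\ge\beta\,\h(V)$. This is subadditivity if $\beta=1$, and it is immediate if $|\calA|=1$. Substituting this and $\h(V)\ge d-t$ into \eqref{eq:ringchain} proves the lemma.
\end{proof}

For parts (i) and (ii) we choose workers of small excess. If $2t\le N$, each of the $2t$ smallest excesses is at most
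\[
e=\frac{n-Nd}{N-2t+1}.
\]
List the corresponding $2t$ workers in cyclic order and keep every second one. This gives $t$ workers, no two adjacent, each with excess at most $e$.

\emph{Part (i).} Take $t=k+1$ and $s=2$, and let $m=\lceil k/2\rceil\ge2$. Two of the chosen workers agree on each input, so Lemma~\ref{lem:arcs} applies. Its family has $|\calA|\le\lfloor t/2\rfloor=m$. Pick a pair of labels from every $A\in\calA$.

Some partition into at most $\max\{2,|\calA|\}\le m$ cyclic intervals separates all these pairs. One pair is separated by two intervals. Two pairs $\{a,a'\}$ and $\{b,b'\}$ occur, up to renaming, in the cyclic order $a,a',b,b'$ or $a,b,a',b'$. In the first case use two intervals containing $\{a',b\}$ and $\{b',a\}$. In the second use two intervals containing $\{a,b\}$ and $\{a',b'\}$. Each further pair needs at most one further cut.

Lemma~\ref{lem:arcs} with $\beta=1$ now gives $me\ge d-2t$, that is,
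\[
n\ge Nd+\frac{(N-2k-1)(d-2k-2)}{m}.
\]
Dividing by $Nd$ and letting $d\to\infty$ proves (i).

\emph{Part (ii).} For $N\le25$ the bound follows from Lemma~\ref{lem:cut}. Otherwise take $s=\lceil\sqrt N/2\rceil$ and $t=2s-1$, so that $s\ge2$ and $2t\le N$. There are at most two outputs, so $s$ of the chosen workers agree on each input. The family $\calA$ has exactly one member, because $2s>t$. Partition the labels into $s$ cyclic intervals that each meet this member. Lemma~\ref{lem:arcs} with $\beta=s-1$ gives $se\ge(s-1)(d-t)-t$. Letting $d\to\infty$,
\[
\calR_{\rm ring}(N,k)\ge1+\Bigl(1-\frac{4s-3}N\Bigr)\Bigl(1-\frac1s\Bigr)\ge2-\frac{2\sqrt N+1}{N}-\frac2{\sqrt N}\ge2-\frac5{\sqrt N}.
\]

\emph{Part (iii).} The protocol of Proposition~\ref{prop:linear} has fixed groups, which gives the upper bound. For the lower bound, the case of a single group follows from Theorem~\ref{thm:full} with $k=1$. Otherwise each group is a proper subset of the ring, so it splits into two sets that contain no adjacent workers. This partitions the workers into at most $2k$ nonempty sets.

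Consider such a set, of size $t$. If $t\ge2$, apply Lemma~\ref{lem:arcs} with $s=t$, singleton intervals and $\beta=t-1$. The total excess of the set is then at least $(t-1)(d-t)-t=(t-1)d-t^2$. This bound also holds for $t=1$. Summing over the sets gives $n-Nd\ge(N-2k)d-N^2$. Together with Lemma~\ref{lem:cut}, this proves (iii). \hfill$\square$

\end{document}
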